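\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=1.1in]{geometry}
\setlist[enumerate]{leftmargin=20pt, label=\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Smp}{S^{\mathrm{MP}}_c}
\newcommand{\nm}[1]{\lVert #1 \rVert_{:,L}}

\title{A Short Proof of the Message-Passing Guarantees\\ for Graph Coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Training a Graph Neural Network (GNN) is cheaper on a coarsened graph than on the original one. Joly and Keriven proved that, with a suitable propagation matrix, the resulting excess loss is controlled by the spectral quality of the coarsening. They first bound the error of one message-passing step, then insert this bound into a recurrence over the layers, and finally solve the recurrence.

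We derive their theorem from one telescoping identity. Once lifted, the coarse network with $k$ layers is the original network with $k+1$ projections inserted, and we erase these projections one at a time. No error recurrence is needed, and the one-step bound becomes a special case instead of an ingredient. The argument also improves the constant for $k \geq 2$.

\section{Introduction}

When a graph is too large to be processed directly, \textbf{graph coarsening} \cite{loukas} replaces it with a smaller one by merging nodes. A learning algorithm can then be run on the small graph \cite{huang}, and one would like to know how much is lost in doing so.

\paragraph{Graph Neural Networks.} Consider a graph with $N$ nodes, node features $X \in \RR^{N \times d_0}$, and a propagation matrix $S \in \RR^{N \times N}$, such as the normalized adjacency matrix of \cite{kipf}. A GNN with $k \geq 1$ layers, weights $\theta_l \in \RR^{d_{l-1} \times d_l}$ and entrywise activation $\sigma$ computes
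\begin{equation}\label{eq:gnn}
H^0 = X, \qquad H^l = \sigma(S H^{l-1} \theta_l), \qquad \Phi_\theta(X,S) = H^k .
\end{equation}
The choice $\sigma = \mathrm{id}$ gives the Simplified Graph Convolution (SGC) model \cite{wu}.

\paragraph{Graph coarsening and GNNs.} Joly and Keriven \cite{jk} introduced a propagation matrix $\Smp$ for coarsened graphs and related it to the Restricted Spectral Approximation (RSA) constant of Loukas \cite{loukas}. Their main result \cite[Thm.~2]{jk} is that \textbf{weights trained on the coarsened graph are nearly optimal on the original graph}, up to an error proportional to the RSA constant. The proof has four stages. It bounds the error of one propagation step \cite[Thm.~1]{jk}, and then the size of the hidden features \cite[Lem.~2]{jk}. It combines the two into an inhomogeneous recurrence for the error at each layer, with a separate case for the first layer. It then solves this recurrence.

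\paragraph{Contribution.} We write the output error as \textbf{an exact sum of $k+1$ terms, each caused by a single projection}, and bound each term by a product of Lipschitz constants. This removes the first, third and fourth stages above, and the second becomes one of the products. The RSA is invoked $k+1$ times instead of $2k$ times, so $k-1$ terms disappear from the constant.

We recover both theorems of \cite{jk} in their full generality, including singular Laplacians, non-uniform coarsenings and non-linear activations. The simplification concerns the training theorem: for a single propagation step, our identity is the two-term decomposition already used in \cite{jk}. We also state explicitly a normalization of $\sigma(0)$ that the original proof uses tacitly, and show that the training theorem is false without it.

\paragraph{Related Work.} The setting, the matrix $\Smp$ and the statements to be proved are due to \cite{jk}, which contains the only earlier proof of the training theorem that we know. The elementary norm inequalities and the final comparison of risks are the same here as there, and we reprove them. Joly, Keriven and Roumy later studied more general reduction matrices \cite{taxonomy}, and adapted the one-step bound to another architecture \cite{core}. In \cite{core} they also observe that the lifted coarse network is a GNN on the original graph with propagation matrix $\Pi S \Pi$, where $\Pi$ is the projection defined below. Our formula \eqref{eq:coarse} is a form of that observation in which redundant projections are omitted.

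Summing local errors along the exact trajectory, each one transported by the approximate scheme, is a classical device of numerical analysis known as Lady Windermere's fan \cite[Sec.~II.3]{hnw}. Layerwise perturbation estimates are also standard in the study of GNN stability and transferability \cite{gama, levie}. Our addition is to apply the device to individual projections rather than to whole layers, so that each local error is exactly the quantity that the RSA measures.

\paragraph{Outline.} Sec.~\ref{sec:background} recalls the definitions. Sec.~\ref{sec:mp} rewrites the coarse network and states the guarantees. The proofs are in App.~\ref{app:proofs} and use no outside result. App.~\ref{app:zero} discusses the normalization of $\sigma$.

\paragraph{Notations.} We write $M^+$ for the pseudo-inverse of a matrix, $\|M\|$ for its spectral norm, and $\|M\|_\infty = \max_i \sum_j |M_{ij}|$. Given a symmetric positive semi-definite $L \in \RR^{N \times N}$, let $L^{-1/2} = (L^+)^{1/2}$. For a vector $x$, a square matrix $M$, and a feature matrix $Y$ with columns $Y_{:,i}$, we set
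\[
\|x\|_L = \|L^{1/2} x\|, \qquad \|M\|_L = \|L^{1/2} M L^{-1/2}\|, \qquad \nm{Y} = \sum_i \|Y_{:,i}\|_L .
\]
A map \emph{preserves} a subspace if it sends that subspace into itself. Juxtaposition of maps, linear or not, means composition. Empty products and zeroth powers equal $1$.

\section{Background on Graph Coarsening}\label{sec:background}

Fix a symmetric positive semi-definite matrix $L$. In applications it is a Laplacian of the graph, possibly shifted by a multiple of the identity.

\paragraph{Coarsening matrix.} A grouping of the $N$ nodes into $n$ super-nodes is encoded by a matrix $Q \in \RR^{n \times N}$ with nonnegative entries, exactly one nonzero entry in each column, and no zero row. Signals are coarsened by $Q$ and lifted back by $Q^+$. Since $Q$ has full row rank, $QQ^+ = I_n$. Hence
\[
\Pi = Q^+ Q
\]
is a projection onto the range of $Q^+$.

\paragraph{Restricted Spectral Approximation.} The quality of $Q$ is measured on a chosen subspace $\cR \subset \RR^N$, typically spanned by low-frequency eigenvectors of $L$.

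\begin{definition}[RSA constant \cite{loukas, jk}]
The RSA constant of $Q$ is
\[
\epsilon = \epsilon_{L,Q,\cR} = \sup \left\{ \|x - \Pi x\|_L \;:\; x \in \cR,\ \|x\|_L = 1 \right\},
\]
with $\epsilon = 0$ if this set is empty.
\end{definition}

\section{Message-Passing on coarsened graphs}\label{sec:mp}

Following \cite{jk}, the coarse network is \eqref{eq:gnn} with features $X_c = QX$ and propagation matrix
\[
\Smp = Q S Q^+ .
\]

\subsection{Coarsening as inserted projections}

Let $f_l(Y) = \sigma(Y\theta_l)$ for $1 \leq l \leq k$, and let $f_0 = \mathrm{id}$. These maps act row by row, so they are defined on both graphs. The original network is
\begin{equation}\label{eq:fine}
\Phi_\theta(X,S) = f_k \, (S f_{k-1}) \cdots (S f_0) \, X .
\end{equation}
Suppose that $\sigma$ commutes with $Q^+$, as we assume below. Then $Q^+ f_l = f_l Q^+$, while $Q^+ \Smp = \Pi S Q^+$ by definition. Moving $Q^+$ from the output of the coarse network to its input therefore gives
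\begin{equation}\label{eq:coarse}
Q^+ \Phi_\theta(X_c,\Smp) = f_k \, (\Pi S f_{k-1}) \cdots (\Pi S f_0) \, \Pi X .
\end{equation}
Thus \textbf{the two outputs differ only by $k+1$ copies of $\Pi$}.

\subsection{Message-Passing guarantees}

We use the hypotheses of \cite{jk}.

\begin{assumption}\label{ass:kernel}
The subspace $\ker(L)$ is preserved by $\Pi$ and by $S$.
\end{assumption}

\begin{assumption}\label{ass:R}
The subspace $\cR$ is preserved by $S$.
\end{assumption}

\begin{assumption}\label{ass:sigma}
The activation is normalized by $\|\sigma(0)\|_L = 0$, and:
\begin{enumerate}
\item it preserves $\cR$;
\item $\|\sigma(x) - \sigma(x')\|_L \leq C_\sigma \|x - x'\|_L$ for all $x, x' \in \RR^N$;
\item $\sigma(Q^+ y) = Q^+ \sigma(y)$ for all $y \in \RR^n$.
\end{enumerate}
\end{assumption}

The normalization is not listed in \cite{jk}, but the proof of Lemma~2 there starts from $\|\sigma(x)\|_L \leq C_\sigma \|x\|_L$, which is equivalent to it under ii). It holds whenever $\sigma(0) = 0$, and it cannot be dropped (App.~\ref{app:zero}).

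The bounds involve the three constants
\[
C_S = \|S\|_L, \qquad C_\Pi = \|\Pi S\|_L, \qquad \bar C_\Pi = \|\Pi S \Pi\|_L .
\]

\begin{theorem}\label{thm:output}
Let Assumptions~\ref{ass:kernel}--\ref{ass:sigma} hold, and let the columns of $X$ lie in $\cR$. Then, for all weights $\theta$,
\[
\nm{\Phi_\theta(X,S) - Q^+ \Phi_\theta(X_c,\Smp)} \leq \Gamma_k \, C_\sigma^k \Big( \prod_{l=1}^k \|\theta_l\|_\infty \Big) \, \epsilon \, \nm{X} ,
\]
where $\Gamma_k = C_S^k + C_\Pi \sum_{l=0}^{k-1} \bar C_\Pi^{\,k-1-l} C_S^{\,l}$.
\end{theorem}

\begin{proof}[Sketch of proof]
Erase the projections in \eqref{eq:coarse} from right to left. The one being erased always acts on a signal of the original network. This signal lies in $\cR$, so the RSA bounds the change, and the remaining layers multiply it by at most their Lipschitz constant. The full proof is in App.~\ref{app:output}.
\end{proof}

Take $k = 1$, $X = x$, $\theta_1 = 1$ and $\sigma = \mathrm{id}$, which satisfies Assumption~\ref{ass:sigma} with $C_\sigma = 1$. This gives the one-step guarantee.

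\begin{corollary}[{\cite[Thm.~1]{jk}}]
Under Assumptions~\ref{ass:kernel} and~\ref{ass:R}, every $x \in \cR$ satisfies
\[
\|Sx - Q^+ \Smp Q x\|_L \leq (C_S + C_\Pi) \, \epsilon \, \|x\|_L .
\]
\end{corollary}

\paragraph{Multiplicative constants.} Where we have $\Gamma_k$, the bound of \cite{jk} has
\begin{equation}\label{eq:compare}
(C_S + C_\Pi) \sum_{l=1}^k \bar C_\Pi^{\,k-l} C_S^{\,l-1} \;=\; \Gamma_k + \sum_{l=1}^{k-1} \bar C_\Pi^{\,k-l} C_S^{\,l} \;\geq\; \Gamma_k .
\end{equation}
The inequality is strict when $k \geq 2$ and $C_S, \bar C_\Pi > 0$. For example, if all three constants equal $1$, the factor $2k$ becomes $k+1$. The extra terms arise because the one-step bound pays for a projection both before and after each propagation, whereas one projection between consecutive propagations suffices.

\subsection{GNN training on coarsened graphs}

Let $d_k = 1$, let $J : \RR^N \to \RR_+$ be a loss, and let $\Theta$ be a bounded set of weights. The original and coarse training objectives are
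\[
R(\theta) = J\big(\Phi_\theta(X,S)\big), \qquad R_c(\theta) = J\big(Q^+ \Phi_\theta(X_c,\Smp)\big).
\]
As in \cite{jk}, we set $C_\Theta = \sup_{\theta \in \Theta} \prod_{l=1}^k \|\theta_l\|_\infty$ and require a Lipschitz loss.

\begin{assumption}\label{ass:J}
For all $x, x' \in \RR^N$, $|J(x) - J(x')| \leq C_J \|x - x'\|_L$.
\end{assumption}

\begin{theorem}\label{thm:training}
Let Assumptions~\ref{ass:kernel}--\ref{ass:J} hold, and let the columns of $X$ lie in $\cR$. If $\theta^\star$ minimizes $R$ and $\theta_c$ minimizes $R_c$ over $\Theta$, then
\begin{align*}
R(\theta_c) - R(\theta^\star)
&\leq 2 C_J C_\sigma^k C_\Theta \, \Gamma_k \, \epsilon \, \nm{X} \\
&\leq 2 C_J C_\sigma^k C_\Theta \, (C_S + C_\Pi) \Big( \sum_{l=1}^k \bar C_\Pi^{\,k-l} C_S^{\,l-1} \Big) \, \epsilon \, \nm{X} .
\end{align*}
\end{theorem}

The second line is exactly the bound of \cite[Thm.~2]{jk}. See App.~\ref{app:training} for the proof.

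\section{Conclusion}

Both guarantees of Joly and Keriven follow from erasing, one by one, the projections that coarsening inserts into a GNN. The restrictive hypothesis that $\sigma$ preserves $\cR$ is still required for a bound in terms of the RSA constant. It enters at one point only, to control how far $\Pi$ moves the signals of the original network. Any other estimate of these $k+1$ quantities would give a guarantee in the same way (Remark~\ref{rem:general}).

\appendix

\section{Proofs}\label{app:proofs}

Under Assumption~\ref{ass:kernel}, the definitions give three inequalities:
\begin{align}
\nm{YW} &\leq \|W\|_\infty \nm{Y} && \text{for any weight matrix } W, \label{eq:W}\\
\nm{MY} &\leq \|M\|_L \nm{Y} && \text{if $M$ preserves } \ker(L), \label{eq:M}\\
\nm{Y - \Pi Y} &\leq \epsilon \, \nm{Y} && \text{if the columns of $Y$ lie in } \cR. \label{eq:rsa}
\end{align}
The first is the triangle inequality for the columns $\sum_i W_{ij} Y_{:,i}$, summed over $j$. The second follows from $L^{1/2} M = (L^{1/2} M L^{-1/2}) L^{1/2}$, whose two sides vanish on $\ker(L)$ and agree on $\ker(L)^\perp$. It applies to $S$, $\Pi S$, $\Pi S \Pi$, and also to $I_N - \Pi$, so $\epsilon$ is finite. The third holds by scaling for a column outside $\ker(L)$, and a column in $\ker(L)$ contributes zero to both sides.

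\subsection{Proof of Theorem~\ref{thm:output}}\label{app:output}

\begin{proof}
Put $a_0 = 1$ and $a_l = C_\sigma \|\theta_l\|_\infty$ for $l \geq 1$. By \eqref{eq:W} and Assumption~\ref{ass:sigma}, the map $f_l$ is $a_l$-Lipschitz for $\nm{\cdot}$ and satisfies $\nm{f_l Y} \leq a_l \nm{Y}$.

For $0 \leq l \leq k$, take the input end of \eqref{eq:fine} and the output end of \eqref{eq:coarse}:
\[
Z_l = (S f_{l-1}) \cdots (S f_0) X, \qquad T_l = f_k \, (\Pi S f_{k-1}) \cdots (\Pi S f_l),
\]
with $Z_0 = X$ and $T_k = f_k$. The two outputs are $T_k Z_k$ and $T_0 \Pi Z_0$. Since $T_l \Pi Z_l = T_{l-1} Z_{l-1}$ for $l \geq 1$,
\begin{equation}\label{eq:telescope}
\Phi_\theta(X,S) - Q^+ \Phi_\theta(X_c,\Smp) = \sum_{l=0}^k \big( T_l Z_l - T_l \Pi Z_l \big).
\end{equation}

The columns of $Z_l$ lie in $\cR$, because $S$ and $\sigma$ preserve this subspace. So \eqref{eq:rsa} and \eqref{eq:M} give
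\begin{equation}\label{eq:local}
\nm{Z_l - \Pi Z_l} \leq \epsilon \, \nm{Z_l} \leq a_0 \cdots a_{l-1} \, C_S^{\,l} \, \epsilon \, \nm{X} .
\end{equation}

In $T_l$, every factor $\Pi S$ except the rightmost receives columns in the range of $Q^+$, because $\Pi$ maps into this range and $f_j Q^+ = Q^+ f_j$. On this range, $\Pi S$ equals $\Pi S \Pi$. By \eqref{eq:M}, the map $T_l$ is therefore $K_l$-Lipschitz, with
\begin{equation}\label{eq:lip}
K_l = a_l \cdots a_k \, C_\Pi \, \bar C_\Pi^{\,k-1-l} \quad (l < k), \qquad K_k = a_k .
\end{equation}
Multiplying \eqref{eq:local} by $K_l$ and summing over $l$ bounds the semi-norm of \eqref{eq:telescope} by $a_1 \cdots a_k \, \Gamma_k \, \epsilon \, \nm{X}$.
\end{proof}

\begin{remark}\label{rem:general}
Equations \eqref{eq:telescope} and \eqref{eq:lip} use only Assumption~\ref{ass:kernel} and items ii) and iii) of Assumption~\ref{ass:sigma}. Under these hypotheses alone, the output error is at most $\sum_{l=0}^k K_l \nm{Z_l - \Pi Z_l}$, for any features $X$ and any value of $\sigma(0)$. This covers ReLU whenever $L$ is positive definite.
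\end{remark}

\subsection{Proof of Theorem~\ref{thm:training}}\label{app:training}

\begin{proof}
Let $\eta = C_J C_\sigma^k C_\Theta \Gamma_k \, \epsilon \, \nm{X}$. By Theorem~\ref{thm:output} and Assumption~\ref{ass:J}, $|R - R_c| \leq \eta$ on $\Theta$. Hence
\[
R(\theta_c) \leq R_c(\theta_c) + \eta \leq R_c(\theta^\star) + \eta \leq R(\theta^\star) + 2\eta .
\]
The second inequality of the theorem follows from \eqref{eq:compare}.
\end{proof}

\section{Discussion on the normalization of the activation}\label{app:zero}

The following example, which the proofs do not use, shows that neither line of Theorem~\ref{thm:training} holds in general without $\|\sigma(0)\|_L = 0$.

Let $A$ and $D$ be the adjacency and degree matrices of the path on three nodes, and let $\mathbf{1} = (1,1,1)^\top$. Take
\[
S = A, \quad L = I_3 + D - A, \quad \cR = \RR^3, \quad Q = \tfrac13 \mathbf{1}^\top, \quad \sigma(u) = u + 1, \quad J(y) = |y_1 - 2| .
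\]
Then $Q^+ = \mathbf{1}$ and $\Smp = 4/3$. All hypotheses other than the normalization hold, with $C_\sigma = C_J = 1$.

Use two layers of width one, with weights $\theta = (1,t)$ for $t \in [0,1]$, and input $X = 0$. The original output is $\mathbf{1} + t\,(1,2,1)^\top$ and the lifted coarse output is $(1 + 4t/3)\mathbf{1}$. Thus $R(\theta) = |t - 1|$ and $R_c(\theta) = |4t/3 - 1|$, with minimizers $t = 1$ and $t = 3/4$. The excess loss is $1/4$, whereas any bound proportional to $\nm{X}$ is zero.

\end{document}
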